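# Testing treatment-effect homogeneity under heavy tails: general dimension and smoothness, and the cost of an unknown covariate density

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine minimax separation rates for testing that a conditional mean treatment effect on $[0,1]^d$ is constant. The model has fixed overlap, a covariate density bounded above and below, and a conditional outcome moment of order $p\in(1,2]$. The propensity, baseline mean and effect have Hölder orders $\alpha,\beta,\gamma$. The rate was previously known for $d=1$, a known uniform density, $\alpha,\beta\le1$ and $1/4\le\gamma\le1$.

For a known density we find the exponent for every $d$ and all positive $\alpha,\beta,\gamma$, and three further regimes appear. The bounds match up to constants, except on parts of two hypersurfaces inside $\{\gamma<d/4\}$, where they differ by $\sqrt{\log n}$.

For an unknown density, with $\alpha,\beta\le1$ and $\gamma\ge d/4$, we find the rate up to constants. It is polynomially slower than the known-density rate exactly when $p<2$ and $d/(\alpha+\beta)>p/(p-1)+d/(2\gamma)$. The loss disappears if the unknown density is $\alpha$-Hölder.

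## 1 Introduction

This paper gives minimax separation bounds for effect homogeneity when outcomes may have infinite variance, covariates are multivariate, and their density may be unknown. The null states that the conditional mean effect $\tau$ is an unspecified constant. Separation is measured by the standard deviation of $\tau(X)$.

Our starting point is the manuscript [S]. Put $q=(p-1)/p$ and $S=\alpha+\beta$. For a known uniform design on $[0,1]$, with $\alpha,\beta\le1$ and $1/4\le\gamma\le1$, Theorem 4 of [S] gives the critical radius $n^{-\min\{E_0,E_4\}}$, where
$$E_0=\frac{2\gamma q}{2\gamma+q},\qquad E_4=\frac{2S}{1+2\alpha+\beta/q+S/(2\gamma)}.$$
Its Section 7.1 leaves higher dimension and an unknown covariate law open.

Theorem 1 removes the restrictions on dimension and smoothness, and allows any known density between $1/2$ and $2$. For $\gamma\ge S$ the exponent is the $d$-dimensional form of the one above. For $\gamma<S$ three other expressions replace $E_4$. The bounds are sharp up to constants outside a critical set, on which a factor $\sqrt{\log n}$ remains.

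Theorem 2 treats an unknown density between the same bounds. It assumes $\alpha,\beta\le1$ and $\gamma\ge d/4$, which includes the whole domain of [S]. The critical radius then has order
$$n^{-1/\max\{N_0,N_{\rm u}\}},\qquad N_0=\frac1q+\frac d{2\gamma},\qquad N_{\rm u}=\frac12\Big(N_0+\frac dS\Big).$$
At $p=2$ this equals the known-density rate. For $p<2$ it is polynomially slower whenever $d/S>N_0$. Hence the rate of [S] does not extend to unknown designs, even on the unit interval. It does extend if the unknown density is $\alpha$-Hölder.

Sections 2 and 3 cover related work and the model. Sections 4 and 5 give the known-density rates and test, Section 6 treats unknown densities, and Section 7 discusses the results. The appendices prove attainment, the lower bounds and the main theorems.

## 2 Related work

Crump et al. [2008] introduced sieve tests of constant conditional effects. Lu and Song [2026], Lapenta et al. [2026] and Yu [2026] give asymptotically calibrated tests under conditions on nuisance estimators. Ingster and Sapatinas [2009] study minimax goodness-of-fit testing in regression.

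The closest minimax result is [S]. We take several devices from it: resolution-dependent clipping, the profiled cross-block statistic, rare outcome marks, a frame whose squares sum to one, and a two-step comparison of mixtures.

Second-order projection corrections and close-pair differences go back to Robins et al. [2008]. Mixture lower bounds for such problems are developed by Robins et al. [2009]. Kennedy et al. [2024] and Liu and Neykov [2026] obtain rates for estimating the effect.

Rough designs are known to slow some estimation problems. Aronow and Lopatto [2026] show this for variance estimation, and Hou and Li [2026] for pointwise effect estimation. Park [2026] treats the expected conditional covariance. In the first two papers the variance is finite, and the exponent changes only when a nuisance smoothness exceeds one. The loss in Theorem 2 has a different cause: it occurs at smoothness at most one and needs infinite variance.

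Our unknown-density prior follows Aronow and Lopatto in matching density-weighted moments on small connected components. Moment matching against a nonpolynomial functional goes back at least to Lepski et al. [1999]. The ingredient added here is a rare outcome value that cancels the resulting conditional covariance.

Two of our known-density priors agree through order three, in the spirit of Canonne et al. [2018] for conditional independence testing; see also Neykov et al. [2021]. Our splitting of a product by frequency is modelled on Bony's [1981] paraproduct.

## 3 Setup and assumptions

We observe $n$ independent copies of $(X,A,Y)\in[0,1]^d\times\{0,1\}\times\mathbb R$. Write $f$ for the density of $X$, and put
$$e(x)=P(A=1\mid X=x),\qquad E(Y\mid X=x,A)=\mu(x)+A\tau(x).$$
The norm $\|\cdot\|$ and the inner product are those of Lebesgue $L^2$.

The ball $\mathcal H^s(R)$ consists of functions whose partial derivatives of order at most $\lceil s\rceil-1$ are bounded by $R$. Those of top order must also be Hölder with exponent $s-\lceil s\rceil+1$ and constant $R$.

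The parameters $d\ge1$, $1<p\le2$ and $\alpha,\beta,\gamma>0$ are known. Implied constants depend only on them, and rate statements hold for all sufficiently large $n$.

**Assumption 1 (Design and overlap).** The density lies in $\mathcal F=\{f:1/2\le f\le2,\ \int f=1\}$, and $1/4\le e\le3/4$.

**Assumption 2 (Smoothness and mean bounds).** We have $e\in\mathcal H^\alpha(20)$, $\mu\in\mathcal H^\beta(20)$ and $\tau\in\mathcal H^\gamma(20)$. Also $\|\mu\|_\infty,\|\tau\|_\infty\le1/2$.

**Assumption 3 (Conditional moment).** Almost surely, $E(|Y|^p\mid X,A)\le10$.

**Definition 1 (Critical radius).** Let $\mathcal G\subseteq\mathcal F$, and consider the laws satisfying Assumptions 1–3 with $f\in\mathcal G$. The null consists of those with constant $\tau$. The radius $r_n^*(\mathcal G)$ is the infimum of $r>0$ for which the minimax type-II error of level-$1/10$ tests against $\{\operatorname{Var}\tau(X)\ge r^2\}$ is at most $1/10$.

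The error is taken to be zero for an empty alternative. A known density corresponds to $\mathcal G=\{f\}$. On the domain of [S], $r_n^*(\{1\})$ is the capped radius defined there.

## 4 Separation rates with a known density

**Definition 2 (Sample-size exponents).** Put $t=1/q-2\ge0$ and $\bar\gamma=\max\{\beta,\gamma\}$. Define
$$N_0=\frac1q+\frac d{2\gamma},\qquad N_1=\frac{d+2\alpha+\beta/q}{2S}+\frac d{4\max\{\gamma,S\}},$$
$$N_2=\frac1{4\bar\gamma}\Big\{d+\frac{2\beta}q+\Big(\frac{2d}\alpha+4\Big)(\bar\gamma-\beta)\Big\},\qquad
N_3=\frac1{4\bar\gamma}\Big\{d+4\alpha+\Big(\frac{2d}\beta+\frac2q\Big)(\bar\gamma-\alpha)\Big\},$$
$$N=\begin{cases}\max\{N_0,N_1\},&\gamma\ge S,\\ \max\{N_0,N_1,N_2,N_3\},&\gamma<S.\end{cases}$$
The parameters are *critical* if $\gamma<S$, $N=N_1$, and $2t\in\{2d/\alpha-d/\beta,\ d/\alpha-2d/\beta\}$.

**Theorem 1 (Known density).** Let $d\ge1$, $1<p\le2$ and $\alpha,\beta,\gamma>0$. If the parameters are not critical, then uniformly in $f\in\mathcal F$,
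$$r_n^*(\{f\})\asymp n^{-1/N}.$$
If they are critical, then
$$n^{-1/N}\lesssim r_n^*(\{f\})\lesssim n^{-1/N}\sqrt{\log n}.$$
No parameters with $\gamma\ge d/4$ are critical. For $p=2$ the same bounds hold with $Y$ restricted to $\{-1,1\}$.

For $d=1$ we have $1/N_0=E_0$, and $1/N_1=E_4$ when $\gamma\ge S$.

When $\gamma<S$, the effect can oscillate as fast as the nuisance functions. Under $N_1$ all three functions oscillate at one scale. Under $N_2$ the propensity varies more slowly than the other two. Under $N_3$ the main part of the baseline does.

All three regimes occur. Take $d=20$, $p=3/2$ and $\gamma=1$, so that $N_0=13$.

| $(\alpha,\beta)$ | Largest exponent |
|---|---|
| $(3/5,\,3/5)$ | $N_1=13.75$ |
| $(1,\,1/4)$ | $N_2=13.625$ |
| $(1/4,\,1)$ | $N_3=13.875$ |

## 5 A calibrated test from the original records

Take four disjoint index sets $\mathcal I_1,\dots,\mathcal I_4$ of size $n_1=\lfloor n/4\rfloor$. From the first two we compute a score $Z(c)$ that is affine in the candidate constant $c$. The last two give an independent copy $Z'(c)$. For a target radius $\rho$ and a large constant $C_*$, we reject when
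$$\min_{|c|\le1/2}\langle Z(c),Z'(c)\rangle>C_*\rho^2.\tag{1}$$

Let $s_0=\lceil\max\{\alpha,\beta,\gamma\}\rceil$. A *level-$j$ cube* is a dyadic cube of side $2^{-j}$. Let $\bar P_j$, $P_j$ and $\Pi_j$ be the orthogonal projections onto piecewise polynomials on these cubes, of total degree at most $0$, $s_0$ and $2s_0$ respectively. Put $\Delta_0=\Pi_0$ and $\Delta_m=\Pi_m-\Pi_{m-1}$. We identify finite-rank operators with their kernels.

For $0<b\le1$, define the clipped residual
$$Y(b,c)=\operatorname{sign}(Y)\min\{|Y|,b^{-1/(p-1)}\}-cA.$$
If $\alpha<dq$, then $\alpha t<d$, and we fix $\alpha'>\alpha$ with $\alpha't<d$. Write $\nu=\log_2n$.

**Algorithm 1 (Known-density score).**

1. Put $\ell=\nu/N$, $r=2^{-\ell}$, $j_0=\lceil\nu/d\rceil$, $m_1=\lceil\ell/\bar\gamma\rceil$ and $m_2=\lceil\ell/\gamma\rceil$.

2. For real $m\ge0$, let $v_m,w_m\in\mathbb R$ be the unique solutions of
$$\begin{aligned}dm+(2d+4\alpha)v_m+(2\beta/q)(v_m\vee m)&=4\nu,\\ dm+(2d+2\beta/q)w_m+4\alpha(w_m\vee m)&=4\nu.\end{aligned}\tag{2}$$
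If $\alpha<dq$, set $V_m=j_0\vee\lfloor v_m\rfloor$ and $W_m=j_0\vee\lfloor w_m\rfloor$. Otherwise set $V_m=W_m=j_0$.

3. Set $\delta_m=(2^{md/2}/n)^q$. For $j_0<j\le V_m$, set $b_{m,j}=2^{-\beta(v_m\vee m)-\alpha'(v_m-j)}$. Set $b_m'=2^{-\beta w_m}$ if $W_m>j_0$, and $b_m'=\delta_m$ otherwise.

4. For a kernel $R$, put
$$U(R,b)=\frac1{n_1^2}\sum_{i\in\mathcal I_1,\,i'\in\mathcal I_2}\frac{R(X_i,X_{i'})\,Y_i(b,c)\,A_{i'}}{f(X_i)f(X_{i'})}.$$

5. For $0\le m\le m_1$, define $Z_m(c)$ in the range of $\Delta_m$ by
$$\begin{aligned}\langle Z_m(c),\phi\rangle={}&\frac1{n_1}\sum_{i\in\mathcal I_1}\frac{\phi(X_i)A_iY_i(\delta_m,c)}{f(X_i)}-U(\phi P_{j_0},\delta_m)\\&-\sum_{j=j_0+1}^{V_m}U\big(\phi(P_j-P_{j-1}),b_{m,j}\big)-U\big(P_{W_m}\phi(I-P_{V_m}),b'_m\big).\end{aligned}$$
Here $\phi$ lies in the range of $\Delta_m$ and acts by multiplication inside operators.

6. For $m_1<m\le m_2$, use instead
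$$\langle Z_m(c),\phi\rangle=\frac1{n_1}\sum_{i\in\mathcal I_1}\frac{\phi(X_i)Y_i(\delta_m,c)}{f(X_i)}.$$
Output $Z(c)=\sum_{m\le m_2}Z_m(c)$.

Step 5 estimates the conditional covariance of $A$ and $Y-cA$, one frequency band at a time. Step 6 adds bands only when $\beta>\gamma$. It uses the fact that $E(Y-cA\mid X)$ is $\beta$-smooth under the null.

## 6 Unknown densities and design information

Put $\mathcal F^\alpha=\mathcal F\cap\mathcal H^\alpha(20)$, and recall that $N_{\rm u}=(N_0+d/S)/2$.

**Theorem 2 (Unknown density).** Let $d\ge1$, $1<p\le2$, $0<\alpha,\beta\le1$ and $\gamma\ge d/4$. Then
$$r_n^*(\mathcal F)\asymp n^{-1/\max\{N_0,N_{\rm u}\}},\qquad r_n^*(\mathcal F^\alpha)\asymp n^{-1/N}.$$

**Corollary 3 (Design preservation boundary).** Under the conditions of Theorem 2, fix $f\in\mathcal F$. The ratio $r_n^*(\mathcal F)/r_n^*(\{f\})$ stays bounded if and only if $p=2$ or $d/S\le N_0$. Otherwise it grows as a positive power of $n$.

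For example, take $d=1$ and $(p,\alpha,\beta,\gamma)=(3/2,1/5,1/20,1)$. With a known density the radius has order $n^{-2/7}$, which is also the supplied-propensity rate of [S]. With an unknown density it has order $n^{-4/15}$.

**Algorithm 2 (Unknown-density score).**

1. Let $N'=\max\{N_0,N_{\rm u}\}$ for $\mathcal F$, and $N'=N$ for $\mathcal F^\alpha$. Put $\ell=\nu/N'$, $r=2^{-\ell}$ and $m=\lceil\ell/\gamma\rceil$.

2. For a large integer constant $C_0$, put $j_0=\lceil\nu/d\rceil+C_0$ and $k=j_0\vee\lceil\ell/S\rceil$.

3. For $\phi$ in the range of $P_m$, put $\bar\phi=\bar P_{j_0}\phi$ and
$$U_j(b)=\frac1{n_1^2}\sum_{i\in\mathcal I_1,\,i'\in\mathcal I_2}\bar\phi(X_i)\bar P_j(X_i,X_{i'})(A_i-A_{i'})\{Y_i(b,c)-Y_{i'}(b,c)\}.$$

4. For $\mathcal F$, set $\langle Z(c),\phi\rangle=U_k(r)$. For $\mathcal F^\alpha$, set
$$\langle Z(c),\phi\rangle=U_{j_0}(r)+\sum_{j=j_0+1}^k\{U_j(b_j)-U_{j-1}(b_j)\},\qquad b_j=2^{-k\beta-\alpha'(k-j)}.$$

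## 7 Discussion and extensions

For $\gamma\ge S$, the two nuisance-driven exponents differ by
$$N_{\rm u}-N_1=\frac{\alpha t}{2S}=\frac{\alpha(2-p)}{2S(p-1)}.\tag{3}$$

The tests suggest why. With a known or smooth density, extreme outcomes can be averaged at coarse resolution, where records are plentiful. Only moderate outcomes need close pairs. With a rough density, the two resolutions weight the covariate space differently, so their contributions do not add up to the required covariance. Extreme outcomes must then also be read from the scarce close pairs.

### 7.1 Limitations and future work

We do not determine the logarithmic factor at critical parameters. Theorem 2 does not cover $\gamma<d/4$ or nuisance smoothness above one. The tests use the exponents and are not adaptive. Unlike those of [S], our constants are not numerical and our proofs have not been machine-checked.

# Appendices

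## A Profiling, bias, covariance and attainment

Write $\tau_c=\tau-c$, $g=\mu+e\tau_c$ and $h=e(\mu+\tau_c)$. Clipping at tolerance $b$ changes $Y$ by at most $b|Y|^p$, and the clipped square is at most $b^{-t}|Y|^p$. Hence $g_b=E\{Y(b,c)\mid X\}$ and $h_b=E\{AY(b,c)\mid X\}$ satisfy
$$\|g_b-g\|_\infty+\|h_b-h\|_\infty\lesssim b,\qquad E\{Y(b,c)^2\mid X\}\lesssim b^{-t}.\tag{4}$$

Scaling and Taylor's theorem give
$$\|P_j\|_{\infty\to\infty}\lesssim1,\qquad\int P_j(x,x')^2dx'\lesssim2^{jd},\qquad\|u-P_ju\|_\infty\lesssim2^{-js}\tag{5}$$
for $u\in\mathcal H^s(O(1))$ with $s\le s_0$. The same bounds hold for $\bar P_j$ when $s\le1$.

By the Hoeffding decomposition, the average over $\mathcal I_1\times\mathcal I_2$ of a kernel $\mathsf k(O,O')$ of two records has variance at most
$$n_1^{-1}E\{E(\mathsf k\mid O)^2\}+n_1^{-1}E\{E(\mathsf k\mid O')^2\}+n_1^{-2}E\mathsf k^2.\tag{6}$$

### A.1 Profiling

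The first lemma adapts Lemma 4 of [S] to several frequency bands.

**Lemma 1 (Profiled calibration).** Let $Z(c)=\sum_mZ_m(c)$ be affine in $c$, with summands in orthogonal spaces of dimensions $D_m$. Let $\theta(c)=EZ(c)$. Suppose that, uniformly over the model and $|c|\le1/2$:

- (a) $\operatorname{Var}\langle Z_m(c),\phi\rangle\le\Lambda_m\|\phi\|^2$, where $\sum_m\sqrt{D_m}\Lambda_m\lesssim\rho^2$;
- (b) $\|\theta(c)\|\lesssim\rho$ when $\tau\equiv c$;
- (c) $\|\tau_c\|\lesssim\|\theta(c)\|+\rho$.

Then the test (1) has both errors at most $1/10$ at a separation of order $\rho$.

*Proof.* Let $\mathcal R_m(c)$ and $\mathcal R'_m(c)$ be the centred summands of $Z$ and $Z'$. Let $\mathrm{pr}_m$ project onto the span of $\theta_m(\pm1/2)$, which contains every $\theta_m(c)$. Then
$$|\langle\theta_m,\mathcal R_m\rangle|\le\tfrac14\|\theta_m\|^2+\|\mathrm{pr}_m\mathcal R_m\|^2.$$
At any endpoint values of the arguments,
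$$E\|\mathrm{pr}_m\mathcal R_m\|^2\le2\Lambda_m,\qquad E\langle\mathcal R_m,\mathcal R_m'\rangle^2\le D_m\Lambda_m^2.$$
Each $\mathcal R_m(c)$ is a convex combination of its two endpoint values. Expanding the inner product therefore gives, simultaneously in $c$,
$$\tfrac12\|\theta(c)\|^2-\Xi\le\langle Z(c),Z'(c)\rangle\le\tfrac32\|\theta(c)\|^2+\Xi,$$
where $\Xi\ge0$ and $E\Xi\lesssim\rho^2$. Markov's inequality and (b) control the size. Markov's inequality, (c) and $\operatorname{Var}\tau(X)\le2\|\tau_c\|^2$ give the power. ∎

### A.2 Known density

Define
$$\delta'_m=2^{-\alpha v_m-\beta(v_m\vee m)},\qquad\delta''_m=2^{-\beta w_m-\alpha(w_m\vee m)}.$$
Put $\rho_m=\delta_m+\delta_m'+\delta_m''$ for $m\le m_1$, and $\rho_m=\delta_m+2^{-m\beta}$ for $m_1<m\le m_2$.

Let $m_*=4\nu/(3d+4\alpha+2\beta/q)$. By (2), $v_m=w_m\ge m$ for $m\le m_*$, and $v_m,w_m<m$ for $m>m_*$. In particular $v_m\vee m=w_m\vee m$. It also follows that, for integer $m$,
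$$\text{either }V_m=W_m\ge m\quad\text{or}\quad V_m,W_m<m.\tag{7}$$

**Lemma 2 (Total tolerance).** We have $\sum_{m\le m_2}\rho_m^2\lesssim r^2$, with an extra factor $\log n$ at critical parameters.

*Proof.* The $\delta_m$ increase geometrically, and $\delta_{m_2}\lesssim r^{q(N-d/(2\gamma))}\le r$. Levels above $m_1$ occur only if $\bar\gamma=\beta$, and then $2^{-m_1\beta}\le r$.

It remains to sum the squares of $\delta'_m$ and $\delta_m''$. Their logarithms are Lipschitz in $m$. On $[0,m_*]$ they coincide and are affine with positive slope.

Suppose $\gamma\ge S$. At $m=\nu/(\gamma N_1)$, the solution of (2) is $v_m=w_m=\nu/(SN_1)\ge m$. There $\delta'_m=n^{-1/N_1}\le r$. Since $m_1\le\nu/(\gamma N_1)+1$, geometric summation proves the claim.

Suppose $\gamma<S$. Then $\delta'_{m_*}=\delta''_{m_*}=n^{-1/N_1}\le r$, which handles $m\le m_*+1$. On $[m_*,\infty)$ the two logarithms are affine. Their slopes are positive multiples of
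$$2t+d/\beta-2d/\alpha\qquad\text{and}\qquad d/\alpha-2d/\beta-2t.$$
Let $m=\ell/\bar\gamma$ and suppose $m>m_*$. Substituting in (2) shows that $\delta'_m\le r$ is equivalent to $N\ge N_2$, and that $\delta''_m\le r$ is equivalent to $N\ge N_3$.

So both tolerances are at most $r$ at the ends of $[m_*,\ell/\bar\gamma]$. A nonzero slope gives a geometric sum of order at most $r^2$. A zero slope gives $O(n^{-2/N_1}\log n)$, which is $O(r^2)$ unless $N=N_1$. ∎

In particular, every clipping tolerance in Algorithm 1 is at most one for large $n$.

**Lemma 3 (Known-density score bounds).** Algorithm 1 satisfies Lemma 1 with $\rho^2=r^2+\sum_m\rho_m^2$.

*Proof.* Fix $m\le m_1$, and drop the subscript on $v,w,V,W$.

1. *Variance.* Each operator $R$ in Step 5 has a level $j\ge j_0$: this is $j_0$, the summation index, or $W$. By (5),
$$\|Re\|+\|R^*g_b\|\lesssim\|\phi\|,\qquad\iint R^2\lesssim2^{jd}\|\phi\|^2.$$
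Since $2^{jd}\ge n$, (4) and (6) give $\operatorname{Var}U(R,b)\lesssim2^{jd}b^{-t}n^{-2}\|\phi\|^2$.

   Take $\|\phi\|=1$ and multiply each variance by $2^{md/2}\gtrsim\sqrt{D_m}$. Terms with tolerance $\delta_m$, including the single-record averages, contribute $O(2^{md/2}\delta_m^{-t}/n)=O(\delta_m^2)$.

   The standard-deviation bounds of the increments grow geometrically in $j$, because $\alpha't<d$. By (2), their sum contributes at most a constant times
$$2^{md/2+dv+\beta t(v\vee m)-2\nu}=(\delta_m')^2.$$
If $W>j_0$, the last term contributes at most a constant times
$$2^{md/2+dw+\beta tw-2\nu}=(\delta_m'')^2.$$
Levels above $m_1$ contribute $O(\delta_m^2)$. This proves (a).

2. *Product remainder.* We have $EU(R,b)=\langle Re,g_b\rangle$. Without clipping, the mean of $Z_m(c)$ is therefore
$$\Delta_m\{e(1-e)\tau_c+(e-P_Ve)(g-P_Wg)\}.$$
We claim that, for bounded $u$,
$$\begin{aligned}\|\Delta_m\{(e-P_Ve)(\mu-P_W\mu)\}\|&\lesssim2^{-\alpha V-\beta(W\vee m)}+2^{-\beta W-\alpha(V\vee m)},\\ \|\Delta_m\{(e-P_Ve)P_Wu\}\|&\lesssim2^{-\alpha(V\vee m)}\|u\|_\infty.\end{aligned}\tag{8}$$
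In the first case of (7), this is immediate from (5). In the second case, first subtract respectively
$$(P_{m-1}e-P_Ve)(P_{m-1}\mu-P_W\mu)\quad\text{and}\quad(P_{m-1}e-P_Ve)P_Wu.$$
Both lie in the range of $\Pi_{m-1}$, which $\Delta_m$ annihilates. Then apply (5).

   If $\alpha<dq$, the first bound in (8) is $O(\delta_m'+\delta_m'')$. Otherwise it is $O(n^{-S/d})$, and $n^{-S/d}\le n^{-q}\le\delta_m$. The part $e\tau_c$ of $g$ contributes $O(n^{-\alpha/d}\|\tau_c\|)$.

3. *Clipping.* By (4), (5) and (8), clipping changes the mean by at most a constant times
$$\delta_m+\sum_{j_0<j\le V}2^{-j\alpha}b_{m,j}+2^{-\alpha(V\vee m)}b'_m\lesssim\rho_m.$$
The sum is geometric because $\alpha'>\alpha$. For $m_1<m\le m_2$, the mean is within $O(\rho_m)$ of $\Delta_m(e\tau_c)$.

4. *Signal.* Put $u=e\tau_c$. There are $O(\log n)$ levels, so
$$\big\|\theta(c)-\Pi_{m_1}\{(1-e)u\}-(\Pi_{m_2}-\Pi_{m_1})u\big\|\le O(\rho)+o(1)\|\tau_c\|.$$
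This proves (b).

   For (c), use $\|u\|^2/4\le\langle(1-e)u,u\rangle$ and split the second factor by frequency. This gives
$$\tfrac14\|u\|\le\|\Pi_{m_1}\{(1-e)u\}\|+\|(\Pi_{m_2}-\Pi_{m_1})u\|+\|(I-\Pi_{m_2})u\|.$$
The first two vectors on the right are orthogonal. The last norm is at most
$$\|e\tau_c-(P_{m_2}e)(P_{m_2}\tau_c)\|\le o(1)\|\tau_c\|+O(r).$$
Since $\|u\|\ge\|\tau_c\|/4$, (c) follows. ∎

### A.3 Unknown density

**Lemma 4 (Pair-difference score bounds).** Under the conditions of Theorem 2, Algorithm 2 satisfies Lemma 1 with $\rho=r$.

*Proof.* The condition $\gamma\ge d/4$ gives $N_0\ge d/\gamma$. Thus $j_0\ge m+C_0$ and $2^{j_0d}\asymp n$. If $k>j_0$, then $d/S>N'\ge N_0$. In that case $S<\gamma$ and $\alpha<dq$, so $\alpha'$ is defined whenever it is used.

1. *Mean.* The function $\bar\phi$ is constant on level-$j$ cubes for $j\ge j_0$. By symmetry,
$$EU_j(b)=2\int\bar\phi f\{h_b\bar P_jf-g_b\bar P_j(fe)\}.\tag{9}$$
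Without clipping, both scores have mean
$$\langle\bar\phi,\omega\tau_c\rangle+\iint\bar\phi(x)\bar P_k(x,x')f(x)f(x')\{e(x)-e(x')\}\{\mu(x)-\mu(x')\},$$
where $\omega=2fe\,\bar P_k\{f(1-e)\}\in[1/32,9/2]$. The double integral is $O(2^{-kS}\|\phi\|)=O(r\|\phi\|)$.

   By (4) and (9), clipping at tolerance $r$ costs $O(r\|\phi\|)$. If $f\in\mathcal F^\alpha$, then $(\bar P_j-\bar P_{j-1})f$ and $(\bar P_j-\bar P_{j-1})(fe)$ are $O(2^{-j\alpha})$. Clipping the increments then costs $O(\sum_j2^{-j\alpha}b_j\|\phi\|)=O(r\|\phi\|)$. This proves (b).

2. *Signal.* The Poincaré inequality and norm equivalence for polynomials give
$$\|\bar\phi-\phi\|\lesssim2^{m-j_0}\|\phi\|.$$
Choose $C_0$ so that the left side is at most $\|\phi\|/300$. For $\phi=P_m\tau_c$ we obtain
$$\langle\bar\phi,\omega\tau_c\rangle\ge\|\tau_c\|^2/64-O(r)\|\tau_c\|.$$
Since $\|\phi\|\le\|\tau_c\|$, this proves (c).

3. *Variance.* Given one record, the conditional mean of the kernel of $U_j(b)$ is $O(|\bar\phi(X)|\{1+|Y(b,c)|\})$. So (4)–(6) give $\operatorname{Var}U_j(b)\lesssim2^{jd}b^{-t}n^{-2}\|\phi\|^2$.

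   For $\mathcal F$, using $N'\ge N_0$ and $2N'\ge N_0+d/S$,
$$2^{md/2}\Lambda\lesssim r^{2-N_0}\max\{n,r^{-d/S}\}\,n^{-2}\le r^2.$$
For $\mathcal F^\alpha$, the first term contributes $O(r^{2-N_0}/n)=O(r^2)$. Any increments sum geometrically and contribute at most a constant times
$$r^{-d/(2\gamma)-(d+\beta t)/S}n^{-2}=r^{2-2N_1}n^{-2}\le r^2.$$
This proves (a). ∎

## B Full-record lower bounds

In this appendix $\kappa>0$ is a small constant, chosen last. The constants in upper bounds do not depend on it. In each construction $r=2^{-\ell}$ is the claimed rate.

### B.1 Comparing mixtures

A record is generated from a covariate $X$, a mark $B\sim\mathrm{Bernoulli}(\varepsilon)$, and two signs $s,y$. The treatment is $A=(1+s)/2$, and $Y$ is a function of $(B,y)$. Revealing $(X,B,s,y)$ can only help a test.

Given $B$ and the prior draw, $(X,s,y)$ has a density $\pi\in[1/2,2]$. The reference law is $f(x)dx$ times two fair signs. We call $\Omega=(X_i,B_i)_{i\le n}$ the *configuration* and the signs the *labels*.

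The next lemma abstracts the two-step comparison in Lemma 7 of [S].

**Lemma 5 (Block comparison).** Let the alternative prior include independent fair signs $\sigma_Q$, indexed by the cubes $Q$ of a partition. Assume the following.

- The law of $\Omega$ is the same under the null mixture and given every $\sigma$.
- The configuration determines disjoint blocks $\mathcal C$ of records, each inside one cube $Q(\mathcal C)$.
- Given $\Omega$, the label density is $\prod\mathcal L_{\mathcal C,0}$ under the null and $\prod\mathcal L_{\mathcal C,\sigma_{Q(\mathcal C)}}$ given $\sigma$. Each factor is a density for the labels of its block and is at least $4^{-|\mathcal C|}$.

Put
$$\mathrm{ev}_{\mathcal C}=\big\|\tfrac12(\mathcal L_{\mathcal C,+}+\mathcal L_{\mathcal C,-})-\mathcal L_{\mathcal C,0}\big\|_\infty,\qquad\mathrm{od}_{\mathcal C}=\|\mathcal L_{\mathcal C,+}-\mathcal L_{\mathcal C,-}\|_\infty.$$
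Let $\mathcal E$ be a set of configurations on which every block has at most $D$ records. Then the two mixtures satisfy
$$\mathrm{TV}\le P(\mathcal E^c)+C_D\Big(E\,\mathbf 1_{\mathcal E}\Big[\sum_{\mathcal C}\mathrm{ev}_{\mathcal C}^2+\sum_{\mathcal C\ne\mathcal C',\ Q(\mathcal C)=Q(\mathcal C')}\mathrm{od}_{\mathcal C}^2\,\mathrm{od}_{\mathcal C'}^2\Big]\Big)^{1/2}.\tag{10}$$

*Proof.* Condition on $\Omega\in\mathcal E$, and write $\mathbb P_0,\mathbb P_1$ for the two label laws. Put $\bar{\mathcal L}=(\mathcal L_++\mathcal L_-)/2$, and let $\mathbb Q$ have density $\prod\bar{\mathcal L}_{\mathcal C}$. Tensorization gives
$$\log\{1+\chi^2(\mathbb Q\|\mathbb P_0)\}\le4^D\sum\mathrm{ev}_{\mathcal C}^2.$$

Put $o_{\mathcal C}=\int(\mathcal L_+-\mathcal L_-)^2/(4\bar{\mathcal L})\le4^D\mathrm{od}_{\mathcal C}^2$. Since $\int\mathcal L_\sigma\mathcal L_{\sigma'}/\bar{\mathcal L}=1+\sigma\sigma'o_{\mathcal C}$,
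$$1+\chi^2(\mathbb P_1\|\mathbb Q)=\prod_Q\frac12\Big\{\prod_{\mathcal C\subset Q}(1+o_{\mathcal C})+\prod_{\mathcal C\subset Q}(1-o_{\mathcal C})\Big\}\le\prod_Q\prod_{\{\mathcal C,\mathcal C'\}\text{ in }Q}(1+o_{\mathcal C}o_{\mathcal C'}).$$
The inequality holds because every set of even size is a union of disjoint pairs.

Apply $2\,\mathrm{TV}^2\le\log(1+\chi^2)$ to both comparisons. Then use the triangle inequality and average over $\Omega$. ∎

We call the expectation in (10) the *budget*. In each construction below, $P(\mathcal E^c)\to0$ and the budget is $O(\kappa^2)$.

Also, with alternative-prior probability tending to one, $\tau$ vanishes on one set and satisfies $|\tau|\ge c_\kappa r$ on another. Both sets have measure bounded below, so $\operatorname{Var}\tau(X)\ge c'_\kappa r^2$. Every level-$1/10$ test then has worst-case type-II error at least $9/10-O(\kappa)-o(1)$. This gives $r_n^*\gtrsim r$.

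**Counting.** Take coarse cubes of level $m$ and a fine level $k\ge m$. Write $M=2^{md}$ and $K=2^{kd}$. Link two records if they share a coarse cube and lie within sup-distance $4\cdot2^{-k}$. Given the prior draw, the covariates are independent with density at most $2$, and the marks are independent of them.

Some connected component has at least $D$ records with probability $O\{n(n/K)^{D-1}\}$. If $K/n$ is at least a positive power of $n$, this tends to zero for a fixed large $D$.

Call two records in one coarse cube *near* if they lie within $4D\,2^{-k}$. Summing over index tuples gives
$$\begin{aligned}E\,\#\{\text{near pairs with at least }j\text{ marks}\}&\lesssim n^2\varepsilon^j/K,\\ E\,\#\{\text{two disjoint near pairs in one coarse cube, with at least two marks}\}&\lesssim n^4\varepsilon^2/(K^2M).\end{aligned}\tag{11}$$

**Bumps.** Fix $G,G^0\in C_c^\infty((0,1)^d)$ with values in $[0,1]$. Require $G=1$ on a set of measure at least $3/4$, and $G^0=1$ on the support of $G$. Let $G_Q,G_Q^0$ be their rescalings to a cube $Q$.

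Fix $\psi\in C_c^\infty((-1,1)^d)$ with $\sum_{z\in\mathbb Z^d}\psi(x-z)^2=1$, and put $\psi_z(x)=\psi(2^kx-z)$.

A function has *size $u$ at level $j$* if its derivatives of each order $i\le s_0$ are $O(u2^{ij})$. By interpolation, it then belongs to $\mathcal H^s(O(u2^{js}))$ for $s\le s_0$. This is how we check smoothness.

### B.2 Known density

Following [S], take $Y=BLy$ and
$$\pi=1+s\xi(x)+B\{y\upsilon(x)+sy\zeta(x)\}.$$
Direct summation gives
$$e=\frac{1+\xi}2,\qquad\mu=\varepsilon L\frac{\upsilon-\zeta}{1-\xi},\qquad\tau=2\varepsilon L\frac{\zeta-\xi\upsilon}{1-\xi^2}.\tag{12}$$

Given $0<b\le1$, choose $\varepsilon=b^{1/q}$, $L=\varepsilon^{-1/p}$ and $u=\kappa$. For signed-binary outcomes at $p=2$, choose instead $\varepsilon=L=1$ and $u=\kappa b$. Both choices satisfy
$$\varepsilon L^p=1,\qquad\varepsilon Lu=\kappa b,\qquad\varepsilon u^2=\kappa^2b^{1/q}.$$
All three fields will be $O(\kappa)$. This gives overlap and the bounds on $\pi$, and Assumption 3 holds because $\varepsilon L^p=1$.

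Expanding $\prod_{i\in\mathcal C}\pi_i$ expresses a block density as a signed sum of the moments
$$E\prod_{I_1}\xi(X_i)\prod_{I_2}\upsilon(X_i)\prod_{I_3}\zeta(X_i).$$
Here $I_1,I_2,I_3$ are disjoint subsets of the block, and $I_2,I_3$ consist of marked records. We call $(i_1,i_2,i_3)=(|I_1|,|I_2|,|I_3|)$ the *type* of the moment.

**Lemma 6 (Constant propensity).** For all parameters, $r_n^*(\{f\})\gtrsim n^{-1/N_0}$.

*Proof.* Put $b=r$, and use cubes of level $m=\lceil\ell/\gamma\rceil$. Under the null all fields vanish. Under the alternative take $\xi=0$ and $\upsilon=\zeta=u\sigma_QG_Q$ on $Q$. Then $\mu=0$ and $\tau=2\kappa r\sigma_QG_Q$, which are admissible.

Use singleton blocks. They have $\mathrm{ev}=0$ and $\mathrm{od}\lesssim uB$. The budget is
$$O(n^2\varepsilon^2u^4/M)=O(\kappa^4n^2r^{2N_0})=O(\kappa^4).\qquad∎$$

**Lemma 7 (Smooth effect).** If $\gamma\ge S$ and $N_1>N_0$, then $r_n^*(\{f\})\gtrsim n^{-1/N_1}$.

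*Proof.* Put $k=\lceil\ell/S\rceil$, $m=\lceil\ell/\gamma\rceil$, $a=\kappa2^{-k\alpha}$ and $b=2^{-k\beta}$. Since $2N_1\le N_0+d/S$, we have $d/S>N_1$. So $K/n$ grows polynomially, and components have bounded size with probability tending to one. Also,
$$a^4u^4\,n^4\varepsilon^2/(K^2M)\lesssim\kappa^8n^4r^{4N_1}=\kappa^8.\tag{13}$$

1. *Fields.* Let the $\lambda_z$ be independent, bounded and symmetric, with the standard normal moments through order eight. The five-point Gauss–Hermite law has these properties. Put $\lambda=\sum_z\lambda_z\psi_z$ and $\varrho(x,x')=E\lambda(x)\lambda(x')$, so that $\varrho(x,x)=1$. Let $\lambda'$ be an independent copy.

   Define
$$H_3(x)=x^3-3x,\qquad H_4(x)=x^4-6x^2+3,\qquad\Theta(x)=x^3-(6-3a^2)x.$$
They satisfy
$$H_4(x)-x\Theta(x)=3(1-a^2x^2).\tag{14}$$

   Independently on each coarse cube, draw a triple $(T_1,T_2,T_3)$ as specified below, and set
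$$(\xi,\upsilon,\zeta)=(aG_Q^0T_1,\ uG_QT_2,\ auG_QT_3).$$
A triple with $T_3=T_1T_2$ gives $\tau=0$. By (12) and (14), the triple
$$\mathsf T_\sigma=\big(\lambda,\ \sigma\Theta(\lambda),\ \sigma H_4(\lambda)\big)$$
gives exactly $\tau=6\sigma\kappa abG_Q$.

   The functions $e-1/2$ and $\mu$ have sizes $a$ and $\kappa b$ at level $k$. The effect has size $\kappa^2r$ at level $m$. So all the laws are admissible.

2. *Priors.* If $d/S+d/\gamma\le2N_1$ (Case I), the alternative uses $\mathsf T_{\sigma_Q}$ and the null uses $(\lambda,\Theta(\lambda'),\lambda\Theta(\lambda'))$.

   Otherwise (Case II), each prior chooses between two triples with equal probability:
$$\begin{aligned}\text{alternative:}&\quad\mathsf T_\sigma\text{ with a fair }\sigma,&&\text{or}\quad(0,2H_3(\lambda'),0);\\ \text{null:}&\quad(\lambda,2H_3(\lambda'),2\lambda H_3(\lambda')),&&\text{or}\quad(0,\Theta(\lambda),0).\end{aligned}$$

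3. *Common cancellations.* Condition on the choice of triple and on $\sigma$. Distinct components then use independent coefficients, and each field has mean zero. So an isolated record contributes the factor one.

   After averaging over $\sigma$, both priors are invariant under each of the maps
$$(\xi,\upsilon,\zeta)\mapsto(\xi,-\upsilon,-\zeta),\qquad(\xi,\upsilon,\zeta)\mapsto(-\xi,\upsilon,-\zeta).$$
They also give the same law to $\xi$, and the same law to $\upsilon$. A moment can therefore differ only if $i_1+i_3$ and $i_2+i_3$ are both even and positive. Such a moment is $O(a^2u^2)$ and involves at least two marks.

4. *Case I.* Use the components as blocks. By Step 3, $\mathrm{ev}\lesssim a^2u^2$, and it vanishes unless the block has two marks.

   The odd part consists of moments with $i_2+i_3$ odd. Those with $i_1=i_3=0$ vanish because $\Theta$ is odd. So $\mathrm{od}\lesssim au$, and it vanishes unless the block has at least two records and a mark.

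   By (11), the budget is at most a constant times
$$a^4u^4\varepsilon^2\{n^2/K+n^4/(K^2M)\}.$$
In this case $KM\lesssim n^2$, so (13) applies.

5. *Case II.* Let one block consist of all non-isolated records in a coarse cube. Integrate the sign inside the block, so that $\mathrm{od}=0$.

   Some cube contains $D'$ disjoint linked pairs with probability $O[M\{n^2/(KM)\}^{D'}]$. This tends to zero for a fixed large $D'$. So these blocks also have bounded size with probability tending to one.

   By Step 3, the only types of total order at most three that might differ are $(0,0,2)$ and $(1,1,1)$. They involve polynomials of degree at most eight in the coefficients, so the Gaussian Wick formula applies. Under both priors it gives
$$E\,T_3(x)T_3(x')=12\varrho(x,x')^4,\qquad E\,T_3(x)T_1(x')T_2(x'')=12\varrho(x,x')\varrho(x,x'')^3.$$
Thus $\mathrm{ev}=0$ unless the block has at least four records, two of them marked.

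   Such a block contains two disjoint near pairs that cover those two marks. If the marks lie in different components, pair each with a neighbour. If they lie in one component, pair them together. Then take a second pair from another component, or from the same one if there is no other.

   Now (11) and (13) bound the budget by $O(\kappa^8)$. ∎

**Lemma 8 (Rough effect).** If $\gamma<S$, $i\in\{1,2,3\}$ and $N_i>N_0$, then $r_n^*(\{f\})\gtrsim n^{-1/N_i}$.

*Proof.* For $i=1,2,3$ respectively, choose the levels
$$(j_A,j_Y)=\Big(\frac\ell S,\frac\ell S\Big),\qquad\Big(\frac{\ell(\bar\gamma-\beta)}{\alpha\bar\gamma},\frac\ell{\bar\gamma}\Big),\qquad\Big(\frac\ell{\bar\gamma},\frac{\ell(\bar\gamma-\alpha)}{\beta\bar\gamma}\Big).$$
They are nonnegative, because $\alpha\ge\bar\gamma$ would force $N_3\le1+d/(4\bar\gamma)<N_0$.

Let $j_-\le j_+$ be the two levels in order. Since $\bar\gamma<S$, substitution gives
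$$\alpha j_A+\beta j_Y=\ell,\qquad\bar\gamma j_+\le\ell,\qquad4\alpha j_A+2\beta j_Y/q+2dj_-+dj_+=4N_i\ell.\tag{15}$$
These imply $dj_-\ge(2N_i-N_0)\ell$, so $2^{dj_-}/n$ grows polynomially. Round both levels up, which affects only constants. Put $a=\kappa2^{-\alpha j_A}$ and $b=2^{-\beta j_Y}$.

Let $\Gamma_A$ and $\Gamma_Y$ be independent sums $\sum_{Q'}\pm G_{Q'}$ with independent fair signs, over the cubes of levels $j_A$ and $j_Y$. On each level-$j_-$ cube $Q$, put
$$\xi=a\iota_Q\Gamma_A,\qquad\upsilon=u\iota'_Q\Gamma_Y,\qquad\zeta=0.$$
The $\iota_Q$ are independent fair bits. Take $\iota_Q'=1-\iota_Q$ under the null, and $\iota_Q'=\iota_Q$ under the alternative.

By (12),
$$\mu=\varepsilon L\upsilon+\frac{\varepsilon L\xi\upsilon}{1-\xi},\qquad\tau=-\frac{2\varepsilon L\xi\upsilon}{1-\xi^2}.$$
Both fractions vanish under the null. Under the alternative they have size $\kappa^2r$ at level $j_+$, so by (15) they lie in $\mathcal H^\beta(O(\kappa^2))\cap\mathcal H^\gamma(O(\kappa^2))$. The laws are therefore admissible. Moreover, $|\tau|\gtrsim\kappa^2r$ on at least half of each cube with $\iota_Q=\iota'_Q=1$.

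Let the records in each $Q$ form a block, with $\mathrm{od}=0$. These blocks have bounded size with probability tending to one.

A moment differs between the priors only if $I_1$ and $I_2$ are both nonempty. It then vanishes unless two records of $I_1$ share a level-$j_A$ cube and two marked records of $I_2$ share a level-$j_Y$ cube. In that case it is $O(a^2u^2)$.

Counting these quadruples and using (15), the budget is
$$O\big(a^4u^4n^4\varepsilon^2\,2^{-2dj_--dj_+}\big)=O(\kappa^8).\qquad∎$$

### B.3 Unknown density

In the last construction, unmarked records carry a conditional covariance that no small component of unmarked records can detect. Rare marks cancel that covariance, apart from a smooth effect.

**Lemma 9 (Rough density).** If $\gamma\ge d/4$ and $d/S>N_0$, then $r_n^*(\mathcal F)\gtrsim n^{-1/N_{\rm u}}$.

*Proof.* Use the reference density $f=1$. Put
$$k=\lceil\ell/S\rceil,\quad m=\lceil\ell/\gamma\rceil,\quad a=\kappa2^{-k\alpha},\quad b=\kappa2^{-k\beta},\quad\varepsilon=(\kappa r)^{1/q},\quad L=\varepsilon^{-1/p}.$$
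Then $ab\asymp\kappa^2r$ and $\varepsilon L=\kappa r$.

We have $d/S>N_{\rm u}>N_0\ge d/\gamma$. Hence $K/n$ grows polynomially and $k-m\to\infty$. Fix $D$ so that, with probability tending to one, all components have fewer than $D$ records.

1. *Coefficients and density.* Fix $\varphi\in C_c^\infty((-2,2)^d)$ with $\int\varphi=0$ and $\varphi=1$ on $[-1,1]^d$. Put $\varphi_z(x)=\varphi(2^kx-z)$.

   On a coarse cube $Q$, all sums run over those $z$ for which the supports of $\psi_z$ and $G_Q$ meet. For large $n$, the corresponding $\varphi_z$ are supported inside $Q$.

   Let $\sigma=0$ under the null and $\sigma=\sigma_Q$ under the alternative. Given $\sigma$, draw independent triples $(J_z,\lambda_z,\eta_z)$ with density
$$1+\sigma(-1)^{J_z}\lambda_z\eta_z.$$
The reference law is that of a $\mathrm{Binomial}(D,1/2)$ variable and two independent fair signs. The law of $(J_z)$ does not depend on $\sigma$.

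   Since $E(-1)^JJ^i=0$ for $i<D$, we have:

   (∗) A polynomial in the coefficients that has degree below $D$ in each $J_z$ has the same mean for every $\sigma$.

   Put
$$F=1+\omega_0\sum_z(J_z-D/2)\varphi_z,$$
with a constant $\omega_0>0$ small enough that $3/4\le F\le5/4$. Then $\int F=1$, so $F\in\mathcal F$.

2. *The hidden covariance.* Define the deterministic function
$$H(x)=\sum_z\psi_z(x)^2\,E\{(-1)^{J_z}/F(x)\}.$$
On the support of $\psi_z$ we have $F=F_0+\omega_0J_z$, with $F_0$ independent of $J_z$. The finite-difference identity
$$\sum_{j=0}^D\binom Dj\frac{(-1)^j}{F_0+\omega_0j}=\frac{D!\,\omega_0^D}{\prod_{j=0}^D(F_0+\omega_0j)}$$
shows that $H\asymp1$ on the support of $G_Q$. Also, $H$ has size one at level $k$.

   Put
$$F_A=a\sum_z\lambda_z\psi_z,\qquad F_Y=\frac{bG_Q}H\sum_z\eta_z\psi_z,\qquad\vartheta=-\sigma abG_Q,\qquad\Psi=\frac{F_AF_Y}F+\vartheta F.$$
Given $\sigma$ and all the $J_z$, the mean of $\lambda_z\eta_{z'}$ is $\sigma(-1)^{J_z}\mathbf 1\{z=z'\}$. Hence $E_\sigma(F_AF_Y/F)=\sigma abG_Q$. It follows that, pointwise,
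$$E_\sigma F=1,\qquad E_\sigma F_A=E_\sigma F_Y=E_\sigma\Psi=0.\tag{16}$$

3. *The record law.* Let $Y=y$ if $B=0$, and $Y=Ly$ if $B=1$. Take
$$\pi=\begin{cases}F+sF_A+yF_Y,&B=0,\\[2pt] F+sF_A+y\,\dfrac{1-\varepsilon}{\kappa r}\,(s\Psi+\vartheta F_A),&B=1.\end{cases}$$
Every term added to $F$ is $O(\kappa)$, so $\pi\in[1/2,2]$. The covariate density is $F$, and $B$ is independent of $(X,A)$. Hence $E(|Y|^p\mid X,A)\le2$.

   Summing over $B$ and $y$ gives
$$(F+sF_A)\,E(Y\mid X,s)=(1-\varepsilon)(F_Y+s\Psi+\vartheta F_A)=(1-\varepsilon)(F+sF_A)\Big(\frac{F_Y}F+s\vartheta\Big).$$
Therefore
$$e=\frac12+\frac{F_A}{2F},\qquad\mu=(1-\varepsilon)\Big(\frac{F_Y}F-\vartheta\Big),\qquad\tau=2(1-\varepsilon)\vartheta.$$
The functions $e-1/2$ and $\mu$ have sizes $a$ and $b$ at level $k$. The effect has size $ab$ at level $m$ and vanishes under the null. So the laws are admissible, and the alternatives are separated as required.

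4. *Block discrepancies.* Use the components as blocks. Distinct components involve disjoint coefficients, so the label density factorizes with
$$\mathcal L_{\mathcal C,\sigma}=\frac{E_\sigma\prod_{i\in\mathcal C}\pi_i}{E\prod_{i\in\mathcal C}F(X_i)}.$$
The denominator and the law of $\Omega$ do not depend on $\sigma$. Thus Lemma 5 applies.

   By (16), singletons have $\mathrm{ev}=\mathrm{od}=0$. By (∗), so do unmarked blocks with fewer than $D$ records. For every block of bounded size, both quantities are $O(1)$.

   Consider a block with exactly one mark. Terms in which the marked record contributes $F+sF_A$ do not depend on $\sigma$, by (∗).

   For the remaining terms, use the two sign changes
$$(\lambda,\sigma)\mapsto(-\lambda,-\sigma),\qquad(\eta,\sigma)\mapsto(-\eta,-\sigma).$$
They preserve the null prior and the $\sigma$-averaged alternative. The first reverses $F_A,\Psi,\vartheta$, and the second reverses $F_Y,\Psi,\vartheta$.

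   A term with nonzero mean must therefore contain the factors $\Psi,F_A,F_Y$ or the factors $\vartheta,F_A,F_Y$. Hence, for a block with one mark,
$$\mathrm{ev}\lesssim(ab)^2/(\kappa r)\lesssim r.$$

5. *Budget.* By (11), the budget is at most a constant times
$$\frac{n^2\varepsilon}K(r^2+\varepsilon)+\frac1M\Big(\frac{n^2\varepsilon}K\Big)^2.$$
Since $n^2=r^{-N_0-d/S}$, we have $n^2\varepsilon/K\lesssim\kappa^{1/q}r^{-d/(2\gamma)}$. Also $\varepsilon\le r^2$ and $M\ge r^{-d/\gamma}$. The budget is thus
$$O\big(\kappa^{1/q}r^{2-d/(2\gamma)}+\kappa^{2/q}\big).$$
This is $O(\kappa^2)$ because $\gamma\ge d/4$ and $1/q\ge2$. ∎

## C Proofs of the main results

*Proof of Theorem 1.* Lemmas 1–3 give the upper bounds. Lemma 6 gives the lower bound when $N=N_0$, and Lemmas 7 and 8 cover $N>N_0$. These arguments use $f$ only through its bounds, so they are uniform over $\mathcal F$. The second choice of $(\varepsilon,L,u)$ in Appendix B.2 gives signed-binary outcomes.

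If $\gamma<S$, then $\bar\gamma<S$. Definition 2 and $1/q\ge2$ then give
$$\max\{N_1,N_2,N_3\}<\frac{3d}{4\gamma}+\frac1{2q}.$$
For $\gamma\ge d/4$, the right side is at most $N_0$. So $N\ne N_1$, and the parameters are not critical. ∎

*Proof of Theorem 2.* Lemmas 1 and 4 give both upper bounds. Both density classes contain the uniform density. Theorem 1 therefore gives the lower bound for $\mathcal F^\alpha$, and Lemma 6 gives $r_n^*(\mathcal F)\gtrsim n^{-1/N_0}$. If $N_{\rm u}>N_0$, then $d/S>N_0$, and Lemma 9 applies. ∎

*Proof of Corollary 3.* If $d/S\le N_0$, then $\max\{N_0,N_{\rm u}\}=N_0\le N$, so the ratio is bounded.

If $d/S>N_0$, then $N_{\rm u}>N_0$. Also $S<\gamma$, because $N_0\ge d/\gamma$. By (3), $N_{\rm u}=N$ when $p=2$, and $N_{\rm u}>N$ when $p<2$. In the latter case the ratio has order $n^{1/N-1/N_{\rm u}}$. ∎

## References

[S] Source manuscript on minimax testing of conditional mean-effect homogeneity under finite conditional moments. Title and authors were not given in the copy used.

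Aronow, P. M., and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bony, J.-M. (1981). Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Ann. Sci. École Norm. Sup.* 14.

Canonne, C., Diakonikolas, I., Kane, D., and Stewart, A. (2018). Testing conditional independence of discrete distributions. *STOC*.

Crump, R., Hotz, V. J., Imbens, G., and Mitnik, O. (2008). Nonparametric tests for treatment effect heterogeneity. *Rev. Econ. Stat.* 90.

Hou, Y., and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Ingster, Yu., and Sapatinas, T. (2009). Minimax goodness-of-fit testing in multivariate nonparametric regression. arXiv:0910.0936.

Kennedy, E., Balakrishnan, S., Robins, J., and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52.

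Lapenta, E., Strittmatter, A., and Vergara Merino, P. (2026). A machine-learning-compatible omnibus test for treatment effect heterogeneity. arXiv:2607.06412.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Liu, S., and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Lu, H., and Song, X. (2026). Orthogonal integrated conditional moment tests for treatment effect heterogeneity. arXiv:2607.12622.

Neykov, M., Balakrishnan, S., and Wasserman, L. (2021). Minimax optimal conditional independence testing. *Ann. Statist.* 49.

Park (2026). Work on the expected conditional covariance under rough design, cited here as described in arXiv:2612.45279.

Robins, J., Li, L., Tchetgen Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

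Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Yu, F. (2026). A variance-based test for heterogeneous treatment effects. arXiv:2607.17451.
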